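# A Linear Asymmetric Critic Suffices for Global Optimality in Partially Observable Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymmetric actor-critic algorithms let the critic use state information that the actor never sees. Their known guarantees with function approximation assume that the visited states cover those of the optimal policy, and they retain an error term caused by aliasing. We show that neither limitation is inherent. Suppose that the asymmetric Q-function of one unknown policy is linear in $d$ state features, with weights that may depend arbitrarily on its agent state. We give an actor-critic algorithm whose average suboptimality relative to that policy is $\tilde O(HBd|\mathcal O|^{3/2}\sqrt{|\mathcal A|/K})$ after $K$ episodes of horizon $H$, where $B$ bounds the weights. The bound is independent of the number of states, the memory of the policy, and the size of the policy class. It requires no coverage, Bellman completeness, or observability. Symmetric learners need exponentially many episodes under the same assumption. We also show that a critic with a smooth link function admits a polynomial guarantee if and only if the link is a polynomial.

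## 1. Introduction

An agent in a partially observable environment must act on a summary of its past observations. Learning to do so can take a number of episodes exponential in the horizon (Krishnamurthy et al., 2016). Training often takes place in a simulator, however, where more information is available. Asymmetric actor-critic algorithms pass this information to the critic only (Pinto et al., 2018). Their gradients are unbiased when the critic also receives the history (Baisero & Amato, 2022), even if the privileged information is partial (Ebi et al., 2026).

Lambrechts et al. (2025) asked why such a critic helps. They analyzed a natural actor-critic algorithm with linear approximators and found that aliasing terms in the symmetric bound of Cayci et al. (2024) disappear. Their result compares two upper bounds. It needs an accurate critic for every iterate, a fixed agent-state process, and a bounded concentrability coefficient. It also contains a regression residual that can stay positive with tabular features. This leaves open whether a good linear asymmetric critic is enough to find an optimal policy.

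We prove that it is, even when the critic is accurate only for the target policy. The reason is that the asymmetric Bellman equation at an agent state holds at every environment state, including states reached by other policies through other histories. Every transition can therefore test all agent states that take the same action at the same step, in all candidate policies. We collect these tests in a few matrices whose determinants bound the regret. The algorithm also learns the agent-state process. We then show that the guarantee fails for every smooth nonpolynomial link, including the logistic function. These results address the learnable agent states and nonlinear approximators that Lambrechts et al. (2025) left for future work.

The closest global guarantees with privileged information make assumptions about the whole environment. Lee et al. (2023) treat finitely many states, or realizable model classes with low-rank transitions. Cai et al. (2024) analyze an asymmetric actor-critic algorithm for finite observable environments. Without privileged information, Liu et al. (2022) assume that observations reveal the state distribution. Uehara et al. (2022) assume a bilinear structure and value link functions for a whole class of finite-memory policies, and pay for the size of that class. In fully observable environments, linearity of the Q-functions of all policies suffices (Weisz et al., 2023), whereas linearity of the optimal one does not (Weisz et al., 2022). Weisz et al. (2021) compete with any single policy whose value is linear, using resets and a number of queries exponential in $|\mathcal A|$. Our algorithm follows the principle of optimistic elimination by Bellman errors (Jiang et al., 2017; Du et al., 2021). Applying those analyses directly to agent-state policies gives bounds that grow with the number of agent states, which is exponential in the horizon for history-dependent policies.

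Section 2 states the setting, Section 3 the algorithm, and Section 4 the upper and lower bounds. Section 5 lists open questions. All proofs are in the appendices.

## 2. Background

We define the environments and policies in Section 2.1, and the assumption on the critic in Section 2.2.

### 2.1 Partially Observable Markov Decision Process

We consider a partially observable Markov decision process (POMDP) with horizon $H$, finite action space $\math{A}$ with $|\mathcal A|\ge2$, finite observation space $\mathcal O$, and state spaces $\mathcal S_0,\dots,\mathcal S_{H-1}$, which may be infinite. The initial state follows a fixed distribution. At step $t$, the observation $o_t$ is drawn from $O(\cdot|s_t)$. After action $a_t$, the reward $r_t\in[0,1]$ and the state $s_{t+1}$ are drawn from a distribution that depends only on $(s_t,a_t)$. To avoid questions of measurability, all random variables take countably many values.

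An *agent-state policy* $\pi$ consists of countable sets $\mathcal Z_0,\dots,\mathcal Z_{H-1}$, an update distribution $U$, and an action distribution:
$$z_t\sim U(\cdot|z_{t-1},a_{t-1},o_t),\qquad a_t\sim\pi(\cdot|z_t),$$
where $z_{-1}$ and $a_{-1}$ are null symbols. Different policies may use different agent-state processes. Taking $z_t$ to be the history gives all history-dependent policies. The return is $J(\pi)=\mathbb E^\pi[\sum_t r_t]$.

We fix an arbitrary nonempty class $\Pi$ of agent-state policies. A learner executes a policy $\pi_k\in\Pi$ in each episode $k=1,\dots,K$. Its average suboptimality relative to $\pi^*\in\Pi$ is
$$\Delta_K(\pi^*)=\frac1K\sum_{k=1}^K\mathbb E\left[J(\pi^*)-J(\pi_k)\right].$$
This is also the expected suboptimality of a policy drawn uniformly from $\pi_1,\dots,\pi_K$.

### 2.2 Linear Asymmetric Critic

A *node* of $\pi$ at step $t$ is a pair $(z,a)$ with $z\in\mathcal Z_t$ and $\pi(a|z)>0$. The asymmetric Q-function at this node is defined for every $s\in\mathcal S_t$ by
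$$\mathcal Q^\pi(s,z,a)=\mathbb E^\pi\Big[\sum_{t'\ge t}r_{t'}\,\Big|\,s_t=s,\ z_t=z,\ a_t=a\Big],$$
meaning that the process is started from $(s,z,a)$. The functions $\mathcal Q^\pi(\cdot,z,a)$ are the $\alpha$-vectors of the policy (Smallwood & Sondik, 1973).

Let $\phi$ map states to the unit ball of $\mathbb R^d$. After each episode, an *asymmetric learner* receives signals $x_0,\dots,x_{H-1}$ in that ball. Conditionally on earlier episodes and on the current trajectory, $x_t$ has mean $\phi(s_t)$. A learner that sees the state can take $x_t=\phi(s_t)$, but the signals may also be noisy and need not identify the state. A *symmetric learner* sees only observations, actions, and rewards.

For a radius $B\ge1$, the approximation error of $\pi$ is
$$\epsilon_{\rm app}(\pi)=\max_t\ \sup_{(z,a)}\ \min_{\|\beta\|_2\le B}\ \sup_{s\in\mathcal S_t}\left|\mathcal Q^\pi(s,z,a)-\langle\beta,\phi(s)\rangle\right|,\tag{1}$$
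where $(z,a)$ ranges over the nodes at step $t$. Each node has its own weights. We call $\pi$ *realizable* if $\epsilon_{\rm app}(\pi)=0$.

Realizability of one policy restricts the environment very little. Every policy with at most $d$ nodes per step is realizable for some $d$ features, in any POMDP. As a second example, let the state be the sequence of past actions in $\{\pm1\}$. After a word $u\in\{\pm1\}^{H-1}$, let the last action $+1$ pay $\frac12+\frac{\langle u,v\rangle}{2(H-1)}$ for an unknown word $v$, and let $-1$ pay an arbitrary function of $u$ in $[0,1]$. An optimal policy is realizable with $H$ features that do not depend on $v$. Yet the transitions have exponential rank, and other policies have arbitrary Q-functions.

## 3. Optimistic Asymmetric Actor-Critic Algorithm

Section 3.1 writes the temporal difference as an inner product. Section 3.2 uses this form to reject critics and to select the actor.

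### 3.1 Asymmetric Critic

A *candidate* is a pair $(\pi,\beta)$, where $\pi\in\Pi$ and $\beta$ assigns to each node a vector $\beta(z,a)$ of norm at most $B$. The expected next weight after observing $o$ is
$$\bar\beta(z,a,o)=\sum_{z',a'}U(z'|z,a,o)\,\pi(a'|z')\,\beta(z',a'),$$
with $\bar\beta=0$ at step $H-1$. Let
$$D=1+d+d|\mathcal O|,\qquad\rho=B\sqrt{|\mathcal O|+2}.$$
We associate a vector of $\mathbb R^D$ with each node and with each transition:
$$\theta(z,a)=\big(1,\ \beta(z,a),\ (\bar\beta(z,a,o))_{o\in\mathcal O}\big),\qquad\xi_t=\big(-r_t,\ x_t,\ -e_{o_{t+1}}\otimes x_{t+1}\big).$$
Here $e_o$ is a standard basis vector, and the last block of $\xi_{H-1}$ is zero. We have $\|\theta(z,a)\|_2\le\rho$ and $\|\xi_t\|_2\le\sqrt3$. The temporal difference, signed so that overestimation is positive, is
$$\delta_t=\langle\theta(z_t,a_t),\xi_t\rangle=\langle\beta(z_t,a_t),x_t\rangle-r_t-\langle\bar\beta(z_t,a_t,o_{t+1}),x_{t+1}\rangle.\tag{2}$$
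It satisfies $|\delta_t|\le3B$. Note that $\xi_t$ does not involve the agent state.

Finally, let $\theta_{\rm init}=(\bar\beta(z_{-1},a_{-1},o))_{o\in\mathcal O}$ and $\mu=\mathbb E[e_{o_0}\otimes x_0]$. The return predicted by the critic is $\langle\theta_{\rm init},\mu\rangle$.

### 3.2 Optimistic Actor

The algorithm keeps a matrix $W_{t,a}\in\mathbb R^{D\times D}$ for each step and action. A candidate is *admissible* if
$$\|W_{t,a}\,\theta(z,a)\|_2\le2\rho\quad\text{for every step $t$ and every node $(z,a)$ at step $t$.}\tag{3}$$

**Algorithm 1** (Optimistic asymmetric actor-critic).

*Input:* number of episodes $K$, radius $B$, block length $n$, step size $\eta$.

Initialize $W_{t,a}=I$ for all $t$ and $a$. For $k=1,\dots,K$:

1. Let $\hat\mu_k$ be the average of $e_{o_0}\otimes x_0$ over earlier episodes, with $\hat\mu_1=0$.
2. Select an admissible candidate $(\pi_k,\beta_k)$ that maximizes $\langle\theta_{\rm init},\hat\mu_k\rangle$ to within $1/K$. If none exists, execute any policy of $\Pi$ and go to the next episode.
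3. Execute $\pi_k$ and receive the signals.
4. For each $t$, using the node vector of the selected candidate, set
$$W_{t,a_t}\leftarrow W_{t,a_t}\left(I+\eta\,\theta(z_t,a_t)\,\xi_t^\top\right).\tag{4}$$
5. Reset to $I$ any matrix that has received $n$ updates since it was last initialized.

Update (4) multiplies the determinant by exactly $1+\eta\delta_t$. Repeated overestimation thus makes the determinant grow exponentially, while (3) limits the entries to linear growth. If $\theta^*$ is a node vector that satisfies the Bellman equation, then $W_{t,a}\theta^*$ is a martingale between resets, so an exact critic is unlikely to be rejected. The rank-one multiplicative form of (4) resembles the space dilation of Shor (1970).

## 4. Finite-Time Analysis

We give the bound for Algorithm 1 in Section 4.1 and specialize it to learned agent states in Section 4.2. Sections 4.3 and 4.4 contain the lower bounds for symmetric learners and for nonlinear critics.

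### 4.1 Finite-Time Bound for the Asymmetric Actor-Critic

**Theorem 1** (Global bound for a linear asymmetric critic). *Let $K\ge|\mathcal A|$, $\epsilon\ge0$, and $\ell=\log(2HK^3)$. Run Algorithm 1 with*
$$n=\lceil K/|\mathcal A|\rceil,\qquad\eta=\big(10\rho\sqrt{n\ell}+4\epsilon n\big)^{-1}.$$
*For every POMDP, every class $\Pi$, and every $\pi^*\in\Pi$ with $\epsilon_{\rm app}(\pi^*)\le\epsilon$,*
$$\Delta_K(\pi^*)\le34\,HD\rho\,\ell^{3/2}\sqrt{\frac{|\mathcal A|}{K}}+17\,HD\,\ell\,\epsilon.\tag{5}$$

The proof is in Appendix A. The first term is the statistical error and the second is the approximation error of the single policy $\pi^*$. If an optimal history-dependent policy is realizable and $\Pi$ contains it, then
$$\tilde O\left(H^2B^2d^2|\mathcal O|^3|\mathcal A|/\varepsilon^2\right)$$
episodes suffice to learn an $\varepsilon$-optimal policy. The class $\Pi$ can also be restricted, for example to recurrent networks of a given size, without changing the bound.

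Theorem 1 covers the discounted setting of Lambrechts et al. (2025). Fix a finite agent-state process and a discount factor $\gamma<1$. Suppose that the best policy for this process satisfies $\mathcal Q^{\pi^*}(s,z,a)=\langle\beta,\varphi(s,z,a)\rangle$, with $\|\beta\|_2\le B$ and $\varphi$ in the unit ball of $\mathbb R^{d_\varphi}$. Apply the theorem with:

- features $\phi(s)=(\varphi(s,z,a))_{z,a}/\sqrt{|\mathcal Z||\mathcal A|}$ and radius $B\sqrt{|\mathcal Z||\mathcal A|}$;
- rewards $\gamma^tr_t$ and horizon $H=\lceil\log(K/(1-\gamma))/(1-\gamma)\rceil$.

Truncation changes all values by at most $1/K$, so we may take $\epsilon=1/K$. The discounted suboptimality is then
$$\tilde O\left(\frac{B\,d_\varphi\,(|\mathcal Z||\mathcal O|)^{3/2}|\mathcal A|^2}{(1-\gamma)\sqrt K}\right).$$
This bound tends to zero under arbitrary aliasing and contains no concentrability coefficient.

### 4.2 Finite-Time Bound with a Learned Agent State

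When the actor is unrestricted, the weight vector of the critic can serve as the agent state. This is similar to the use of promised payoffs as states in repeated games (Abreu et al., 1990).

**Theorem 2** (Learned agent-state process). *Let $\Pi$ be the class of all agent-state policies. Step 2 of Algorithm 1 can be replaced by a procedure that solves $H|\mathcal A|(3\sqrt K)^d$ or fewer convex quadratic programs, each with at most $|\mathcal O|(3\sqrt K)^d$ variables. Every selected policy has at most $(3\sqrt K)^d$ agent states per step. With $\epsilon$ replaced by $\epsilon+B/\sqrt K$ in $\eta$ and in (5), the bound holds for every $\pi^*$ with $\epsilon_{\rm app}(\pi^*)\le\epsilon$.*

The proof is in Appendix B. For fixed $d$, the algorithm solves polynomially many convex programs of polynomial size, and competes with policies of unbounded memory.

### 4.3 Lower Bound for Symmetric Learners

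The standard combination lock (Krishnamurthy et al., 2016) already satisfies our assumption with one feature.

**Theorem 3** (Exponential cost of symmetric learning). *For every symmetric learner and every $K$, there is a POMDP with two states per step and one observation, whose optimal policy $\pi^*$ is realizable with $d=B=1$, such that*
$$\Delta_K(\pi^*)\ge1-K|\mathcal A|^{-H}.$$

The proof is in Appendix C. On these environments, Algorithm 1 has suboptimality $\tilde O(H\sqrt{|\mathcal A|/K})$. The agent state of $\pi^*$ is just the step index, so a tabular symmetric critic represents its symmetric Q-function exactly. The exponential gap therefore does not come from a poor symmetric approximator.

### 4.4 Lower Bound for Nonlinear Critics

In bandits, a smooth monotone link is no harder to handle than a linear model, up to constants that depend on the link (Russo & Van Roy, 2013). This does not carry over to our setting.

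Let $g\colon\mathbb R\to\mathbb R$ be infinitely differentiable. A policy is *$g$-realizable with radius $B$* if each node $(z,a)$ at each step $t$ has parameters with $\|\beta\|_2,|c|,|c'|\le B$ such that
$$\mathcal Q^\pi(s,z,a)=c\,g(\langle\beta,\phi(s)\rangle)+c'\quad\text{for all }s\in\mathcal S_t.$$
Let $\Pi$ be the class of all agent-state policies, and let the learner see both $s_t$ and $\phi(s_t)$ after each episode. We call $g$ *tractable* if for every $B$ there are a learner and a polynomial $P$ with the following property. Whenever an optimal policy $\pi^*$ is $g$-realizable with radius $B$, the learner achieves $\Delta_K(\pi^*)\le\varepsilon$ for some prescribed $K\le P(d,H,|\mathcal A|,|\mathcal O|,1/\varepsilon)$.

**Theorem 4** (Characterization of tractable links). *The link $g$ is tractable if and only if it is a polynomial. If it is not, tractability already fails with two actions and two observations.*

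The proof is in Appendix D. A polynomial link is a linear critic in tensorized features. Thus, among smooth links, Theorem 1 covers every tractable case.

### 4.5 Discussion

Theorems 1 and 3 identify a role for privileged information beyond variance reduction. A symmetric Bellman equation averages over the states that a particular policy associates with an agent state, so data from other policies need not satisfy it. An asymmetric Bellman equation holds state by state and can be tested on any data. For this reason, (1) must range over all states in $\mathcal S_t$. In the lock of Theorem 3, a constant feature represents the optimal value on the states that the optimal policy visits, and such a feature is useless.

The rate $\sqrt{|\mathcal A|/K}$ is optimal up to logarithms, since multi-armed bandits are the case $H=d=|\mathcal O|=1$ (Auer et al., 2002). The dependence on $|\mathcal O|$ cannot be removed. When $o_t=s_t$, linearity of the optimal Q-function implies our assumption with $|\mathcal A|$ times as many features, and that problem is exponentially hard even with polynomially many actions (Weisz et al., 2022).

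Theorem 1 has three limitations relative to the analysis of Lambrechts et al. (2025). It measures the approximation error in the uniform norm and multiplies it by $HD\ell$; some polynomial amplification is known to be necessary in fully observable problems (Du et al., 2020). It grows with $|\mathcal O|$. It also relies on a global optimization step in place of a gradient step. For large $d$, that step includes planning in a finite POMDP, which is PSPACE-hard (Papadimitriou & Tsitsiklis, 1987).

## 5. Conclusion

A linear asymmetric critic for one good policy is enough to match that policy with polynomially many episodes, whatever its memory and however severe the aliasing. Neither the privileged signal nor the linear structure can simply be dropped. We do not know the optimal exponents of $H$, $d$, and $|\mathcal O|$ in (5). It would also be useful to find structure in large observation spaces that can replace the factor $|\mathcal O|$, and conditions under which local actor updates can replace the optimistic selection.

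## A. Proof of the Bound for the Asymmetric Actor-Critic

Fix $\pi^*$ with $\epsilon_{\rm app}(\pi^*)\le\epsilon$. At each node, choose weights $\beta^*(z,a)$ of norm at most $B$ with uniform error at most $\epsilon$. Write $\theta^*(z,a)$ and $\theta^*_{\rm init}$ for the vectors of the candidate $(\pi^*,\beta^*)$.

A *block* is the sequence of at most $n$ updates that one matrix receives between two initializations. Let $\theta_j$ and $\xi_j$ be the vectors used in its $j$-th update, and $W_j$ the resulting matrix. Set $W_0=I$ and $u_j=W_{j-1}\theta_j$. A matrix is updated at most once per episode, and only with an admissible candidate. Hence
$$W_j=I+\eta\sum_{i\le j}u_i\xi_i^\top,\qquad\|u_i\|_2\le2\rho.\tag{6}$$

**Lemma A.1** (Prediction error). *Every candidate $(\pi,\beta)$ satisfies*
$$\langle\theta_{\rm init},\mu\rangle-J(\pi)=\mathbb E^\pi\Big[\sum_t\delta_t\Big].$$
*Moreover, $J(\pi^*)\le\langle\theta^*_{\rm init},\mu\rangle+\epsilon$.*

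*Proof.* Given $(z_{t-1},a_{t-1},o_t)$, the pair $(z_t,a_t)$ is drawn independently of $s_t$. Since the signals are unbiased, for $0\le t<H$,
$$\mathbb E^\pi\langle\bar\beta(z_{t-1},a_{t-1},o_t),x_t\rangle=\mathbb E^\pi\langle\beta(z_t,a_t),\phi(s_t)\rangle=\mathbb E^\pi\langle\beta(z_t,a_t),x_t\rangle.$$
For $t=0$, this quantity is $\langle\theta_{\rm init},\mu\rangle$. The expected sum of (2) therefore telescopes to the first claim. The second follows from the case $t=0$ and $J(\pi^*)=\mathbb E^{\pi^*}[\mathcal Q^{\pi^*}(s_0,z_0,a_0)]$. ∎

**Lemma A.2** (Admissibility of the target). *With probability at least $1-1/K$, the candidate $(\pi^*,\beta^*)$ is admissible in every episode.*

*Proof.* Fix a step $t$. For $s\in\mathcal S_t$, define
$$\bar\xi(s,a)=\Big(-\mathbb E[r_t|s,a],\ \phi(s),\ -\mathbb E[e_{o_{t+1}}\otimes\phi(s_{t+1})|s,a]\Big),$$
with last block zero if $t=H-1$. For every node $(z,a)$ of $\pi^*$ at step $t$ and every $s\in\mathcal S_t$, the Bellman equation reads
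$$\mathcal Q^{\pi^*}(s,z,a)=\mathbb E\Big[r_t+\sum_{z',a'}U(z'|z,a,o_{t+1})\,\pi^*(a'|z')\,\mathcal Q^{\pi^*}(s_{t+1},z',a')\,\Big|\,s,a\Big].$$
Replacing $\mathcal Q^{\pi^*}$ by its linear approximation changes each side by at most $\epsilon$. Thus
$$|\langle\bar\xi(s,a),\theta^*(z,a)\rangle|\le2\epsilon\quad\text{for all }s\in\mathcal S_t.\tag{7}$$

Let $\mathfrak G_k$ be generated by all variables of the episodes before $k$, together with $(s_t,z_t,a_t)$ in episode $k$. The transition vector of episode $k$ is $\mathfrak G_{k+1}$-measurable, and its mean given $\mathfrak G_k$ is $\bar\xi(s_t,a_t)$.

Fix an action $a$ and an index $b$, and consider the $b$-th block of $W_{t,a}$. The event that episode $k$ supplies its $j$-th update is $\mathfrak G_k$-measurable, and so is $u_j$ on that event. Let $\bar\xi_j=\bar\xi(s_t,a)$ for the state of that episode. Then
$$M_j=\sum_{i\le j}u_i(\xi_i-\bar\xi_i)^\top,\qquad j\le n,$$
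is a martingale, where increments are zero for updates that never occur. Its increments have Frobenius norm at most $4\sqrt3\rho$.

We use the following inequality (Pinelis, 1994, Theorem 3.5). A Hilbert-space martingale started at zero, with $n$ increments of norm at most $c$, satisfies $\Pr(\max_j\|M_j\|\ge y)\le2\exp(-y^2/(2nc^2))$. Since $4\sqrt6<10$, it gives
$$\max_j\|M_j\|_F\le10\rho\sqrt{n\ell}\tag{8}$$
with probability at least $1-2e^{-\ell}=1-1/(HK^3)$. As $K\le n|\mathcal A|$, there are at most $H|\mathcal A|^2\le HK^2$ triples $(t,a,b)$. So (8) holds for all blocks with probability at least $1-1/K$.

On this event, let $\theta^*$ be the vector of any node of $\pi^*$ at step $t$ with action $a$. By (6),
$$W_j\theta^*=\theta^*+\eta M_j\theta^*+\eta\sum_{i\le j}u_i\langle\bar\xi_i,\theta^*\rangle.$$
Using (7), (8), and the definition of $\eta$,
$$\|W_j\theta^*\|_2\le\rho+\eta\rho\big(10\rho\sqrt{n\ell}+4\epsilon n\big)=2\rho.$$
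Event (8) does not depend on the node, so no union bound over nodes is needed. ∎

**Lemma A.3** (Total temporal difference). *On every sample path, the sum of the temporal differences over all updates is at most*
$$32\,HD\rho\,\ell^{3/2}\sqrt{|\mathcal A|K}+16\,HD\,\ell\,\epsilon K.$$

*Proof.* Consider a block with final matrix $W$, and write $\delta_j=\langle\theta_j,\xi_j\rangle$. By (4),
$$\det W=\prod_j(1+\eta\delta_j).$$
We have $\ell\ge1$, $\rho\ge\sqrt3B$, and $\eta\le1/(10\rho\sqrt n)$. In particular $|\eta\delta_j|\le1/2$. By (6),
$$\|W\|_{\rm op}\le1+2\sqrt3\,\rho\eta n\le1+\sqrt n\le2K,$$
so $\log\det W\le D\ell$. Since $\log(1+y)\ge y-y^2$ for $|y|\le1/2$,
$$\sum_j\delta_j\le\frac{D\ell}{\eta}+9B^2\eta n\le11\,D\rho\,\ell^{3/2}\sqrt n+4D\ell\epsilon n.$$
Each step has at most $K/n+|\mathcal A|\le2|\mathcal A|$ nonempty blocks, and $n\le2K/|\mathcal A|$. Summing over steps and blocks gives the claim. ∎

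*Proof of Theorem 1.* If a candidate is selected in episode $k$, let $\theta^k_{\rm init}$ be its initial vector and set
$$E_k=\langle\theta^k_{\rm init},\mu\rangle-J(\pi_k).$$
Otherwise set $E_k=0$. By Lemma A.1, $\sum_k\mathbb E[E_k]$ is the expectation of the sum bounded in Lemma A.3.

Suppose that $(\pi^*,\beta^*)$ is admissible in episode $k$. Then a candidate is selected, and
$$\langle\theta^*_{\rm init},\hat\mu_k\rangle\le\langle\theta^k_{\rm init},\hat\mu_k\rangle+1/K.$$
Both initial vectors have norm at most $\rho$, so Lemma A.1 gives
$$J(\pi^*)-J(\pi_k)-E_k\le\epsilon+1/K+2\rho\|\hat\mu_k-\mu\|_2.$$
In every case, the left side is at most $H+B$, because predicted returns lie in $[-B,B]$.

The vectors $e_{o_0}\otimes x_0$ have conditional mean $\mu$ and norm at most one. Hence $\mathbb E\|\hat\mu_k-\mu\|_2\le(k-1)^{-1/2}$ for $k\ge2$, and $\sum_k\mathbb E\|\hat\mu_k-\mu\|_2\le3\sqrt K$. With Lemma A.2, we obtain
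$$K\Delta_K(\pi^*)\le\sum_k\mathbb E[E_k]+\epsilon K+6\rho\sqrt K+1+H+B.$$
Since $D\ge3$ and $K\ge|\mathcal A|\ge2$, the last four terms sum to at most $2HD\rho\,\ell^{3/2}\sqrt{|\mathcal A|K}$. Lemma A.3 now yields (5). ∎

## B. Proof of the Bound with a Learned Agent State

Let $\mathcal C$ be a $(B/\sqrt K)$-net of the ball of radius $B$, contained in that ball, with $|\mathcal C|\le(3\sqrt K)^d$. Rounding the weights $\beta^*$ to $\mathcal C$ increases their uniform error by at most $B/\sqrt K$.

Appendix A uses only two properties of the selection. The selected candidate must be admissible. Whenever the target candidate is admissible, some candidate must be selected whose estimated return is at least the target's, up to $1/K$. It therefore suffices to find an admissible candidate that dominates all admissible candidates with weights in $\mathcal C$.

Set $\mathcal Z_H=\{0\}$. For $t=H-1,\dots,0$, let $\mathcal Z_t$ be the set of $\beta\in\mathcal C$ for which there are an action $a$ and vectors $\bar\beta_o\in\operatorname{conv}(\mathcal Z_{t+1})$ satisfying
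$$\big\|W_{t,a}\,\big(1,\beta,(\bar\beta_o)_{o}\big)\big\|_2\le2\rho.$$
For each $(t,\beta,a)$, this is a convex quadratic program over a product of $|\mathcal O|$ simplices. Store one solution for each $\beta\in\mathcal Z_t$.

If $\mathcal Z_0$ is empty, select no candidate. Otherwise define a policy with agent state spaces $\mathcal Z_t$:

- In agent state $\beta$, take the stored action, and use $\beta$ as the critic weight.
- After observing $o$, draw the next agent state from the stored distribution on $\mathcal Z_{t+1}$ with mean $\bar\beta_o$.
- After the first observation $o$, start from a maximizer of $\langle\beta,\hat\mu_{k,o}\rangle$ over $\mathcal Z_0$, where $\hat\mu_{k,o}$ is block $o$ of $\hat\mu_k$.

This candidate is admissible by construction. Now take any admissible candidate with weights in $\mathcal C$. By backward induction, its weights at step $t$ belong to $\mathcal Z_t$. In particular $\mathcal Z_0$ is nonempty, and each block of its initial vector lies in $\operatorname{conv}(\mathcal Z_0)$. Its estimated return is thus at most that of the constructed candidate. ∎

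## C. Proof of the Lower Bound for Symmetric Learners

Fix a word $v\in\mathcal A^H$. Each step has a good state and a bad state, and the initial state is good. The next state is good if and only if the current state is good and $a_t=v_t$. The only nonzero reward is $1$, obtained by playing $v_{H-1}$ in the last good state.

The policy $\pi^*$ that plays $v$, with the step index as agent state, has return $1$. At each of its nodes, its asymmetric Q-function equals $\phi(s)=\mathbf 1\{s\text{ is good}\}$.

Draw $v$ uniformly. Until it plays $v$, a symmetric learner behaves as it would in an environment with zero rewards, where its $K$ action sequences are independent of $v$. It therefore obtains a reward with probability at most $K|\mathcal A|^{-H}$. Its expected average return is at most this probability, so the bound holds for some $v$. ∎

## D. Proof of the Characterization of Tractable Links

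Suppose that $g$ is a polynomial of degree $p$. A $g$-realizable policy is then realizable with the features $(\phi^{\otimes j})_{0\le j\le p}/\sqrt{p+1}$, and with a radius that depends only on $g$ and $B$. The dimension is polynomial in $d$, so Theorem 1 shows that $g$ is tractable.

Now suppose that $g$ is not a polynomial. Then there is $L\ge1$ such that $g$ is not a polynomial on $[-L,L]$. Set $B=2L+4$. Fix an odd integer $p\ge3$. The derivative $g^{(p)}$ is nonzero on some subinterval of $[-L,L]$, and $g'$ cannot vanish identically there. So there is $b\in[-L,L]$ with $g'(b)\ne0$ and $g^{(p)}(b)\ne0$. Define
$$\bar g(y)=\pm\big(g(b+y)-g(b)\big),$$
with the sign chosen so that $\bar g^{(p)}(0)>0$.

The first step writes one critic as a combination of other critics, plus a remainder that is nearly invisible around zero.

**Lemma D.1** (Decomposition of the link). *There are a finite set $I$, nonzero numbers $c_0$ and $(c_i)_{i\in I}$, numbers $\lambda_0,(\lambda_i)_{i\in I}$ in $[-1,1]$, and a function $\psi$ such that*
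$$c_0\,\bar g(\lambda_0y)=\psi(y)+G_+(y)+G_-(y),\qquad G_\pm(y)=\sum_{i\in I:\ \pm c_i>0}c_i\,\bar g(\lambda_iy).\tag{9}$$
*On $[-1,1]$, the functions $\psi$, $G_+$, and $G_-$ are nondecreasing, $\psi(1)>0$, and $|\psi(y)|\le C_1|y|^p$ for a constant $C_1$.*

*Proof.* Let $n_j=(-1)^{p-j}\binom pj$. For a small $\lambda>0$, define the finite difference
$$\psi(y)=\sum_{j=1}^pn_j\,\bar g(j\lambda y)=y^pq(y),\qquad q(y)=\lambda^p\int_{[0,1]^p}\bar g^{(p)}\big(\lambda y(\tau_1+\dots+\tau_p)\big)\,d\tau.$$
For $\lambda$ small enough, $q>0$ and $|q'|\le q$ on $[-1,1]$. As $p$ is odd, $\psi'=y^{p-1}(pq+yq')\ge0$. This proves the claims on $\psi$.

Choose $j_0\in\{p-1,p\}$ such that $\sigma=n_{j_0}j_0\,\bar g'(0)>0$, and set $c_0=n_{j_0}$ and $\lambda_0=j_0\lambda$. For any real $\omega$,
$$c_0\,\bar g(\lambda_0y)-\psi(y)=\sum_{j\ne j_0}(-n_j)\,\bar g(j\lambda y)+\bar g(\omega\lambda y)-\bar g(\omega\lambda y).$$
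Let $I$ index the terms on the right. Since $\psi'(0)=0$, we have $G_+'(0)+G_-'(0)=\lambda\sigma$. Since $\bar g'(0)\ne0$, we can choose $\omega$, independently of $\lambda$, so that $G_+'(0)=G_-'(0)=\lambda\sigma/2$. Then $G_\pm'/\lambda$ tends to $\sigma/2$ uniformly on $[-1,1]$ as $\lambda\to0$. For $\lambda$ small enough, both functions are nondecreasing and all multipliers lie in $[-1,1]$. ∎

**Environments.** Let $C=\sum_{i\in I}|c_i|$, and let $\kappa>0$ be a small constant. For an integer $m$ and a word $v\in\{\pm1\}^m$, define a POMDP with actions and observations in $\{\pm1\}$ and horizon $H=2m+2$.

1. During the first $m$ steps, the state records the actions, which form a word $u$.
2. At step $m$, the reward is Bernoulli with mean $\frac12+\kappa\psi(\langle u,v\rangle/m)$. An index $i\in I$ is then drawn with probability $|c_i|/C$ and added to the state.
3. At step $m+1$, the observation is $\varsigma=\operatorname{sign}(c_i)$. All other observations are $+1$.
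4. During steps $m+1,\dots,2m$, the state records the actions, which form a word $w$.
5. At the last step, action $a$ receives the reward
$$\tfrac12+\kappa C\,\varsigma\,\bar g\big(\lambda_i\langle u,w\rangle/m\big)\,\mathbf 1\{a=\varsigma\}.$$

All other rewards are zero. We take $\kappa$ small enough that both mean rewards stay within $1/4$ of $1/2$. This choice does not depend on $m$. Only the reward at step $m$ depends on $v$.

**Optimal policy.** Let $\pi^*$ play $u=v$ and $w=v$, store the observation of step $m+1$, and play it at the last step. Under any agent-state policy, $(u,w,a)$ is independent of $i$ given $\varsigma$. Conditionally on $(u,\varsigma,w,a)$, the expected last reward is therefore
$$\tfrac12+\mathbf 1\{a=\varsigma\}\,\kappa\,G_\varsigma(\langle u,w\rangle/m)/\Pr(\varsigma).$$
Since $G_\varsigma$ is nondecreasing and $G_\varsigma(0)=0$, this is maximized by $w=u$ and $a=\varsigma$. As $\psi$ is also nondecreasing, $\pi^*$ is optimal, and every policy satisfies
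$$J(\pi^*)-J(\pi)\ge\kappa\Big(\psi(1)-\mathbb E^\pi\big[\psi(\langle u,v\rangle/m)\big]\Big).\tag{10}$$

**Realizability.** We use $d=2m+3$ features that do not depend on $v$. Partial words are padded with zeros.

At step $t\le m$, the state is a prefix $u_{\le t}$. By (9),
$$\mathcal Q^{\pi^*}=1+\kappa c_0\,\bar g\Big(\lambda_0\,\frac{\langle u_{\le t},v_{\le t}\rangle+m-t}{m}\Big).$$
Take the features $(1,u_{\le t}/\sqrt m,0)/\sqrt3$ and the weights
$$\sqrt3\,\big(b+\lambda_0(m-t)/m,\ \lambda_0v_{\le t}/\sqrt m,\ 0\big).$$

At step $m+1+t$ with $0\le t\le m$, the state is $(u,i,w_{\le t})$, and the agent state stores a sign $\varsigma'$. If $\varsigma'=\operatorname{sign}(c_i)$, then
$$\mathcal Q^{\pi^*}=\tfrac12+\kappa C\,\varsigma'\,\bar g\Big(\lambda_i\,\frac{\langle u_{\le t},w_{\le t}\rangle+\langle u_{>t},v_{>t}\rangle}{m}\Big).$$
Otherwise $\mathcal Q^{\pi^*}=\frac12=\frac12+\kappa C\varsigma'\bar g(0)$. Use one constant coordinate and two blocks of $m+1$ coordinates, one block for each sign:

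- The features have constant coordinate $1/\sqrt3$. They equal $\lambda_i\big(\langle u_{\le t},w_{\le t}\rangle/m,\ u/\sqrt m\big)/\sqrt3$ in the block of $\operatorname{sign}(c_i)$, and zero in the other block.
- The weights have constant coordinate $\sqrt3\,b$. They equal $\sqrt3\,(1,v_{>t}/\sqrt m)$ in the block of $\varsigma'$, and zero in the other block.

At every node and every state, $\langle\beta,\phi(s)\rangle$ is $b$ plus the argument of $\bar g$ above. All features have norm at most one, and all weights have norm at most $\sqrt{3((L+1)^2+2)}\le B$. For $\kappa$ small enough, the outer coefficients $c$ and $c'$ are also bounded by $B$. Hence $\pi^*$ is $g$-realizable with radius $B$.

**Information bound.** Let $\mathbb P_v$ be the law of the learner's interaction over $K$ episodes, including the revealed states and features. Let $\mathbb P_0$ be the same law when the reward at step $m$ has mean $1/2$. Write $u^k$ for the first word of episode $k$, and draw $v$ uniformly.

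For any fixed $u$, the variable $Y=\langle u,v\rangle/m$ is an average of $m$ independent signs, so $\mathbb E[Y^{2p}]\le(2p/m)^p$. For $|y|\le1/4$,
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+y)\big)\le4y^2.$$
Since $\mathbb P_0$ does not depend on $v$, the chain rule gives
$$\mathbb E_v\,\mathrm{KL}(\mathbb P_0\|\mathbb P_v)\le4\kappa^2C_1^2\,K\,(2p/m)^p.$$

The statistic $\frac1K\sum_k\psi(\langle u^k,v\rangle/m)$ is bounded in absolute value by $C_1$. Its mean under $\mathbb P_0$, averaged over $v$, is at most $C_1(2p/m)^{p/2}$. If $K=o(m^p)$, Pinsker's and Jensen's inequalities show that its mean under $\mathbb P_v$, averaged over $v$, is at most $o(1)$ as $m\to\infty$. By (10), for all large $m$, some $v$ satisfies
$$\Delta_K(\pi^*)\ge\tfrac34\,\kappa\psi(1).$$

Finally, suppose that $g$ were tractable with a polynomial $P$ for the radius $B$, which does not depend on $p$. Choose $p$ larger than the degree of $P$, and set $\varepsilon=\kappa\psi(1)/2$, which does not depend on $m$. Since $d$ and $H$ are linear in $m$, we have $K\le P(d,H,2,2,1/\varepsilon)=o(m^p)$. The last display then gives $\Delta_K(\pi^*)>\varepsilon$, a contradiction. ∎
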